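\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}

\title{A short existence proof for the Gaussian minimum information Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum information Markov model describes a stationary time series through a dependence function and a marginal distribution. We give a short proof of the theorem of Sukeda and Sei that, when the dependence function is a quadratic form and the marginal is a centered nondegenerate Gaussian, the model exists, is unique, and is a stable Gaussian vector autoregression. The proof covers all orders and dimensions at once. One determinant inequality shows that a function of the covariance matrix attains its maximum, and the Lagrange multipliers at the maximum are the normalizing functions of the model. No reference kernel, convexity argument or induction on the order is needed. The resulting kernel solves the associated divergence rate minimization problem, uniquely whenever the minimum is finite. We also obtain a one-to-one parametrization of stable Gaussian vector autoregressions with nonsingular noise by unconstrained dependence matrices and a positive definite stationary covariance.
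\end{abstract}

\section{Introduction}

In time series analysis one often wants to control the distribution of a single observation separately from the interaction between successive observations. The coefficients of a vector autoregressive (VAR) model do not allow this, since they affect both. They are also subject to a stability condition, which has motivated reparametrizations by partial autocorrelations~\cite{ansley,heaps}.

The minimum information approach provides such a separation. Building on exponential families of Markov chains~\cite{nagaoka} and the Pythagorean theorem of Csisz\'ar, Cover and Choi~\cite{ccc}, Sei~\cite{sei} showed that a dependence function and a positive marginal determine a Markov kernel on a finite state space. Sukeda and Sei~\cite{ss} carried the model over to $\mathbb{R}^p$. Their main theoretical result is existence and uniqueness in the Gaussian autoregressive case \cite[Propositions 4 and 5, Appendix B.2]{ss}.

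Their existence proof has three parts. First, a reference kernel with the required dependence is constructed for order one, by the implicit function theorem in the multivariate case. Second, the divergence rate from a Gaussian kernel to the reference is shown to be convex in the covariance matrix; for higher orders this uses the epigraph of a matrix-valued map. Third, its sublevel sets are shown to be compact by an induction on the order. The passage from the minimizer to a kernel of the required form is left implicit.

In this paper, we keep their covariance optimization problem but dispense with these three parts. The objective can be written in terms of the dependence function alone, so no reference kernel is needed. Any critical point yields the model, because the multiplier for stationarity and the multiplier for the marginal are exactly its two normalizing functions, so convexity is not needed either. It remains to find one critical point, and the single inequality \eqref{eq:key} does this. The same argument settles the one-to-one correspondence of parameters, which is proved in~\cite{ss} for AR(1), AR(2) and VAR(1) and stated there as an expectation for AR($d$).

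The tools are classical. Determinant maximization under linear constraints goes back to Dempster~\cite{dempster} and Burg~\cite{burg}; see~\cite{sv} for its use with VAR models. Normalizing functions appear as Lagrange multipliers in the finite-state proof of Sei~\cite[Appendix A]{sei}. Inequality \eqref{eq:key} is the block version of a known property of Toeplitz determinants~\cite{ct}. Uniqueness follows the Pythagorean argument of~\cite{ccc,sei,ss}, to which we add a few lines so that no integrability has to be assumed of the normalizing functions of competing kernels.

Section 2 defines the model, proves uniqueness and states the main result. Section 3 concludes. The existence proof is in Appendix~\ref{app:main}, and the parametrization is treated in Appendix~\ref{app:param}.

\subsection{Preliminaries and notation}

Fix integers $d,p\ge1$ and let $\mathcal{X}=\mathbb{R}^p$. For $s\ge t$, the column vector obtained by stacking $x_s,x_{s-1},\dots,x_t\in\mathcal{X}$ is written $x_{s:t}$. We put $x=x_{d:0}$, so that $x_d$ is the present value and $x_{d-1:0}$ is the past. The matrices $U$, $L$ and $J$ are the coordinate projections
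\[
Ux=x_{d:1},\qquad Lx=x_{d-1:0},\qquad Jx=x_d .
\]
We write $M\succ O$ and $M\succeq O$ for positive definiteness and semidefiniteness of a symmetric matrix, and $\mathcal{N}(x;0,M)$ for the centered Gaussian density with covariance $M$. The positive and negative parts of a real number $a$ are $a^+$ and $a^-$. All functions are measurable.

\section{Minimum information Markov model}

A \emph{kernel} of order $d$ is a conditional density $w(x_d|x_{d-1:0})$. Kernels that agree Lebesgue almost everywhere are identified. A density $\pi$ on $\mathcal{X}^d$ is \emph{stationary} for $w$ if $x_{d:1}$ has density $\pi$ when $x$ has density $\pi(x_{d-1:0})w(x_d|x_{d-1:0})$. In that case $x_0,\dots,x_d$ share one density, called the \emph{marginal}.

\begin{definition}[\cite{sei,ss}]
Let $H:\mathcal{X}^{d+1}\to\mathbb{R}$ be a function, called the dependence function, and let $r$ be a positive density on $\mathcal{X}$. Let $\mathcal{E}$ be the set of kernels of the form
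\begin{equation}\label{eq:model}
w(x_d|x_{d-1:0})=\exp\bigl(H(x)+\kappa(x_{d:1})-\kappa(x_{d-1:0})-\delta(x_d)\bigr)
\end{equation}
with arbitrary real-valued functions $\kappa$ and $\delta$. Let $\mathcal{M}$ be the set of kernels $w$, each taken with a stationary density $\pi_w$, whose marginal is $r$. A member of $\mathcal{M}\cap\mathcal{E}$ is a \emph{minimum information Markov kernel}.
\end{definition}

For $w\in\mathcal{M}$, let $\E_w$ denote expectation under $\pi_w(x_{d-1:0})w(x_d|x_{d-1:0})$. The \emph{divergence rate} from $w$ to a positive kernel $v$ is
\[
D(w|v)=\E_w\log(w/v)\in[0,\infty].
\]
The integrand has an integrable negative part, since $(\log(w/v))^-\le v/w$. If $D(w|v)=0$, then $w=v$. Indeed, the kernels then agree at $\pi_w$-almost every past, so $\pi_w$ is stationary for $v$, and applying the positive kernel $v$ a total of $d$ times shows that $\pi_w>0$ almost everywhere.

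The name of the model refers to the problem
\begin{equation}\label{eq:min}
\mathrm{minimize}_{w\in\mathcal{M}}\ D(w|v)\qquad\text{for a given }v\in\mathcal{E}.
\end{equation}

\subsection{Uniqueness and the Pythagorean identity}

Uniqueness and optimality both follow once a single well-behaved member of $\mathcal{M}\cap\mathcal{E}$ is known.

\begin{proposition}\label{prop:pyth}
Suppose that $w_*\in\mathcal{M}\cap\mathcal{E}$ and that $\log\{w_*(x_d|x_{d-1:0})/r(x_d)\}$ is integrable under the product density $r^{\otimes(d+1)}$. Then
\begin{equation}\label{eq:pyth}
D(w|v)=D(w|w_*)+D(w_*|v)\qquad(w\in\mathcal{M},\ v\in\mathcal{E}).
\end{equation}
Consequently $\mathcal{M}\cap\mathcal{E}=\{w_*\}$, and $w_*$ solves \eqref{eq:min}. It is the only solution if $D(w_*|v)<\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:model}, there are real-valued functions $u$ and $g$ such that
\begin{equation}\label{eq:ratio}
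\log(w_*/v)=u(x_{d:1})-u(x_{d-1:0})+g(x_d).
\end{equation}
It suffices to show that, for every $w\in\mathcal{M}$,
\begin{equation}\label{eq:mean}
D(w|v)=D(w|w_*)+\int g\,r,
\end{equation}
because the case $w=w_*$ identifies the integral as $D(w_*|v)$. When $u$ and $g$ are integrable, \eqref{eq:mean} follows by taking $\E_w$ in \eqref{eq:ratio}, as in~\cite{ss}. The next two paragraphs only remove this assumption.

First, $g^-$ is $r$-integrable. We have $\log(w_*/v)\ge\log(w_*/r)-v/r$, and the right side is integrable under $r^{\otimes(d+1)}$. Sum this inequality over the $d+1$ cyclic rotations of $(x_d,\dots,x_0)$. The terms in $u$ cancel, so $g(x_0)+\dots+g(x_d)$ is bounded below by an integrable function. By Fubini's theorem we may fix $x_{d-1:0}$ so that this bound is $r$-integrable in $x_d$, which proves the claim.

Second, put $f_1=\log(w/v)$ and $f_2=\log(w/w_*)+g(x_d)$. Both have integrable negative parts under $\E_w$. Moreover $f_1-f_2=Y-Z$, where $Y=u(x_{d:1})$ and $Z=u(x_{d-1:0})$ have the same law. Hence
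\[
\E_w(Y-Z)^+=\int_{\mathbb{R}}\bigl\{\Pr(Z\le s)-\Pr(\max(Y,Z)\le s)\bigr\}\,ds=\E_w(Z-Y)^+ .
\]
Adding $\E_w\min(f_1,f_2)>-\infty$ to both sides gives $\E_wf_1=\E_wf_2$, which is \eqref{eq:mean}.

Finally, if $w\in\mathcal{M}\cap\mathcal{E}$, then \eqref{eq:pyth} with $v=w$ gives $D(w|w_*)=0$, so $w=w_*$. The assertions about \eqref{eq:min} are immediate from \eqref{eq:pyth}.
\end{proof}

The cancellation under rotations is a cyclic form of the permutation invariance used for estimation in \cite[Section 3]{ss}. The second step is the familiar argument from ergodic theory that a coboundary has mean zero whenever its mean is defined.

\subsection{Gaussian autoregressive models}

A Gaussian VAR($d$) kernel is the kernel of a recursion
\begin{equation}\label{eq:var}
x_t=\sum_{k=1}^dA_kx_{t-k}+\epsilon_t,\qquad \epsilon_t\sim\mathcal{N}(0,\Sigma),\quad\Sigma\succ O,
\end{equation}
where $\epsilon_t$ is independent of the past and $A_d=O$ is allowed. It is \emph{stable} if all eigenvalues of its companion matrix have modulus less than one. A stable kernel has exactly one stationary distribution, which is centered Gaussian. Its dependence function in~\cite{ss} is
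\begin{equation}\label{eq:H}
H_\Theta(x)=\sum_{k=1}^d x_{d-k}^\top\Theta_kx_d,\qquad\Theta_1,\dots,\Theta_d\in\mathbb{R}^{p\times p}.
\end{equation}
The main result holds for any quadratic form, and in particular for every $H_\Theta$.

\begin{proposition}[Existence and uniqueness]\label{prop:main}
Let $r=\mathcal{N}(0,B)$ with $B\succ O$, and let $H(x)=\frac12x^\top Qx$ with $Q$ an arbitrary symmetric matrix. Then $\mathcal{M}\cap\mathcal{E}$ consists of exactly one kernel $w_*$, and $w_*$ is a stable Gaussian VAR($d$) kernel. It satisfies \eqref{eq:pyth} and solves \eqref{eq:min} for every $v\in\mathcal{E}$. It is the only solution whenever the minimum is finite, which is the case for every Gaussian VAR($d$) kernel $v\in\mathcal{E}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The kernel is obtained by maximizing
\begin{equation}\label{eq:F}
F(M)=\log\det M-\log\det(LML^\top)+\Tr(QM)
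\end{equation}
over
\[
\mathcal{T}=\{M\succ O\mid UMU^\top=LML^\top,\ JMJ^\top=B\}.
\]
The set $\mathcal{T}$ consists of the positive definite block Toeplitz matrices with diagonal blocks $B$. Up to a constant, $F/2$ is the conditional entropy of $x_d$ given the past plus the mean of $H$, computed for $x\sim\mathcal{N}(0,M)$.

\begin{example}[AR(1) model]
Let $d=p=1$, $H(x)=\theta x_0x_1$ and $B=\tau^2$. A matrix in $\mathcal{T}$ has off-diagonal entry $\phi\tau^2$ with $|\phi|<1$, and
\[
F=\log\{\tau^2(1-\phi^2)\}+2\theta\tau^2\phi .
\]
This tends to $-\infty$ as $|\phi|\to1$. At the maximum, $\theta=\phi/\sigma^2$ with $\sigma^2=\tau^2(1-\phi^2)$, which is the relation in \cite[Example 1]{ss}.
\end{example}

In general the two sets of parameters are related as follows.

\begin{corollary}\label{cor:param}
To a stable model \eqref{eq:var}, assign the stationary covariance $B$ of $x_t$ and the matrices
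\begin{equation}\label{eq:theta}
\Theta_k=A_k^\top\Sigma^{-1}-\sum_{j=1}^{d-k}A_{j+k}^\top\Sigma^{-1}A_j\qquad(k=1,\dots,d).
\end{equation}
The map $(A_1,\dots,A_d,\Sigma)\mapsto(\Theta_1,\dots,\Theta_d,B)$ is a bijection from the stable models with $\Sigma\succ O$ onto $(\mathbb{R}^{p\times p})^d\times\{B\mid B\succ O\}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:param}.
\end{proof}

\section{Concluding remarks}

In the Gaussian case, the minimum information Markov kernel is read off from the first-order condition of a finite-dimensional maximization problem. The maximum is attained because stationarity makes the one-step prediction error degenerate whenever the joint covariance does.

Proposition~\ref{prop:pyth} does not use Gaussianity, so it gives uniqueness for other dependence functions and marginals under its integrability condition. The existence argument does rely on a quadratic $H$ and a Gaussian $r$, and we make no existence claim beyond that setting.

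\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We show that (i) $F$ attains its maximum, (ii) the maximizer defines a kernel in $\mathcal{M}\cap\mathcal{E}$, and (iii) this kernel is stable.

\paragraph{(i) The maximum is attained.}
The set $\mathcal{T}$ contains $\mathrm{diag}(B,\dots,B)$, and it is bounded because its members are positive definite with a fixed diagonal. Let $M\in\mathcal{T}$ and $x\sim\mathcal{N}(0,M)$. Let $\Sigma_j$ be the conditional covariance of $x_j$ given $x_{j-1:0}$, with $\Sigma_0=B$. Then
\[
\det M=\prod_{j=0}^{d}\det\Sigma_j,\qquad\det(LML^\top)=\prod_{j=0}^{d-1}\det\Sigma_j .
\]
Since $M$ is block Toeplitz, $\Sigma_j$ is also the conditional covariance of $x_d$ given its $j$ most recent predecessors. Further conditioning can only reduce this covariance, so $\Sigma_j\succeq\Sigma_d$. Therefore
\begin{equation}\label{eq:key}
\log\det M-\log\det(LML^\top)=\log\det\Sigma_d\le\frac{1}{d+1}\log\det M .
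\end{equation}
As $\Tr(QM)$ is bounded on $\mathcal{T}$, the determinant stays away from zero along a maximizing sequence for $F$. Any limit point of the sequence thus lies in $\mathcal{T}$, and it maximizes $F$ by continuity.

\paragraph{(ii) The multipliers are $\kappa$ and $\delta$.}
Let $M$ be a maximizer and put $V=LML^\top=UMU^\top$. The condition $M\succ O$ is open and the two equality constraints are affine. Hence the gradient of $F$ at $M$ lies in the range of the adjoint of the constraint map. That is, there are symmetric matrices $K$ and $\Lambda$ with
\begin{equation}\label{eq:lagrange}
M^{-1}-L^\top V^{-1}L+Q=L^\top KL-U^\top KU+J^\top\Lambda J .
\end{equation}
Define the conditional density
\[
w_*(x_d|x_{d-1:0})=\frac{\mathcal{N}(x;0,M)}{\mathcal{N}(x_{d-1:0};0,V)} .
\]
By the definition of $\mathcal{T}$, it has stationary density $\mathcal{N}(0,V)$ and marginal $r$, so $w_*\in\mathcal{M}$. By \eqref{eq:lagrange}, with $c=\frac12\log\det(2\pi\Sigma_d)$,
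\begin{align*}
\log w_*&=-\tfrac12x^\top(M^{-1}-L^\top V^{-1}L)x-c\\
&=H(x)+\tfrac12x_{d:1}^\top Kx_{d:1}-\tfrac12x_{d-1:0}^\top Kx_{d-1:0}-\bigl(\tfrac12x_d^\top\Lambda x_d+c\bigr).
\end{align*}
This is \eqref{eq:model} with $\kappa(y)=\frac12y^\top Ky$ and $\delta(z)=\frac12z^\top\Lambda z+c$, so $w_*\in\mathcal{E}$. Existence is proved.

The function $\log(w_*/r)$ is a polynomial, so Proposition~\ref{prop:pyth} applies and gives uniqueness, \eqref{eq:pyth} and optimality. If $v$ is a Gaussian VAR($d$) kernel, then $\log(w_*/v)$ is a polynomial too, and $D(w_*|v)<\infty$.

\paragraph{(iii) Stability.}
As a conditional density of a centered nondegenerate Gaussian vector, $w_*$ has the form \eqref{eq:var} with $\Sigma=\Sigma_d$. Its stability is classical~\cite{whittle}; we recall the standard argument. The companion matrix $\Phi$ has first block row $(A_1,\dots,A_d)$ and identity blocks on the subdiagonal. Stationarity gives
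\[
V=\Phi V\Phi^\top+\mathrm{diag}(\Sigma,O,\dots,O).
\]
Let $a=(a_1,\dots,a_d)\ne0$ be a complex row vector with $a\Phi=\lambda a$. Then
\[
(1-|\lambda|^2)\,aV\bar a^\top=a_1\Sigma\bar a_1^\top .
\]
The eigenvector equations $a_{k+1}=\lambda a_k-a_1A_k$ for $k<d$ show that $a_1=0$ would force $a=0$. So the right side is positive, and $|\lambda|<1$. \qed

\section{Proof of Corollary~\ref{cor:param}}\label{app:param}

Let $w$ be the kernel of \eqref{eq:var}. Expand $\log w$ into functions of a single $x_j$ and cross terms $x_i^\top G_{ij}x_j$ with $i<j$. Direct multiplication shows that the matrix \eqref{eq:theta} equals $\sum_{j-i=k}G_{ij}$.

\emph{Surjectivity.} Given $(\Theta,B)$, take the stable kernel $w_*$ constructed in Appendix~\ref{app:main} for $H=H_\Theta$. In \eqref{eq:model}, the two quadratic $\kappa$ terms make opposite contributions to $\sum_{j-i=k}G_{ij}$, the term $\delta$ makes none, and $H_\Theta$ contributes $\Theta_k$. Hence $w_*$ is mapped to $(\Theta,B)$.

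\emph{Injectivity.} Suppose a stable $w$ is mapped to $(\Theta,B)$. If a nonconstant term of $\log w$ does not involve $x_d$, raise its time indices by one. This changes $\log w$ by a function of the form $\kappa(x_{d:1})-\kappa(x_{d-1:0})$. After finitely many such moves, $\log w$ becomes $H_\Theta(x)$ plus a function of $x_d$. Thus $w\in\mathcal{M}\cap\mathcal{E}$ for $H=H_\Theta$ and $r=\mathcal{N}(0,B)$, and $w=w_*$ by Proposition~\ref{prop:main}. The kernel determines $(A_1,\dots,A_d,\Sigma)$ through its conditional mean and covariance. \qed

\end{document}
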